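\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{dsfont}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Gset}{\Gamma_{\alpha_c}^{\mathrm{WFCP}}(x|\boldsymbol{r})}

\begin{document}

\title{A Short Proof of Reliability for Wireless Federated Conformal Prediction via Discarded Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the coverage guarantee of \emph{wireless federated conformal prediction} (WFCP), a protocol in which a server calibrates a set predictor from a histogram of scores received over a noisy channel. Zhu \emph{et al.} proved that, with $M$ bins and noise power $\sigma^2$ per bin, running the protocol at the corrected level $\alpha-\sigma^2M/(4\alpha)$ yields coverage at least $1-\alpha$. Their proof follows the noise accumulated up to a random threshold, and it uses nested conditional expectations, both of Wald's identities, and Jensen's inequality. We give a short elementary proof that looks instead at the bins that the server \emph{discards}. The probability of missing the true label equals the expected \emph{noisy} mass of the discarded bins in a symmetrized histogram, and this mass is bounded by the very definition of the threshold. Completing a square then gives the theorem, with the same constant and under the same assumptions. As a by-product, we obtain a nearly tight bound showing that an exponentially small correction suffices when the noise is weak.
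\end{abstract}

\section{Introduction}
\emph{Conformal prediction} (CP) is a calibration method that turns the output of any pre-trained model into a set containing the true label with a prescribed probability \cite{vovk}. It does so by comparing the loss, or \emph{score}, of each candidate label with a quantile of the scores of held-out data. When this quantile is known exactly, the guarantee follows from a symmetry argument of a few lines. This paper shows that an argument of about the same length is enough when the quantile must be read off a \emph{noisy histogram}.

\subsection{Reliable Inference over Wireless Channels}
Noisy histograms arise when the held-out data belong to devices that reach the server through a shared wireless channel. In the \emph{wireless federated conformal prediction} (WFCP) protocol of Zhu, Zecchin, Park, Guo, Feng, and Simeone \cite{wfcp}, the channel adds up the local histograms of the devices, and it perturbs each bin with Gaussian noise. The server scans the bins in order of increasing score until it has collected a mass of at least $1-\alpha_c$. It keeps the labels that fall in the scanned bins and discards all others.

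The main theorem of \cite{wfcp} specifies a level $\alpha_c$ for which the true label is kept with probability at least $1-\alpha$. The difficulty is that the point at which the scan ends depends on both the data and the noise. Reference \cite{wfcp} estimates the noiseless mass of the \emph{kept} bins, and it therefore has to control the first two moments of a noise sum with a random number of terms.

\subsection{Reliability via Discarded Bins}
We work with the noisy mass of the \emph{discarded} bins. Whether a bin is discarded is settled before that bin is read. Hence, the decision does not involve the noise in the bin, and it would not change if the test point were added to the bin. It follows that, once the test point is counted in the histogram, the probability of missing the true label is exactly the expected noisy mass that is discarded.

This mass is bounded by a subtraction. The entries of the histogram add up to $1+Z$, where $Z$ is the total noise, and nothing is discarded until a mass of $1-\alpha_c$ has been kept. So the discarded mass is at most $(\alpha_c+Z)_+$, where $u_+=\max\{u,0\}$. Neither the data nor the threshold appear in this expression, and all that remains is to bound the mean of a function of one scalar random variable.

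\subsection{Related Work}\label{sec:related}
We discuss earlier work on CP with imperfect quantiles, and then the origin of the ideas used in our proof.

\emph{Federated and private CP}. Federated CP over ideal links was studied in \cite{humbert,lu}. Reference \cite{wfcp} introduced channel noise, using type-based multiple access (TBMA) \cite{mergen,liu} to aggregate the histograms. It is the work closest to ours: The protocol and Theorem \ref{thm:wfcp} below are due to its authors, and theirs is the only earlier proof of the theorem that we know of. Histogram-based CP was later extended to general graphs in \cite{wen}, where the quantile level is raised by an upper bound on the consensus error. In differentially private CP \cite{private,cho}, the level is raised by a high-probability bound on the error of a randomized quantile. A margin of this type grows at least linearly with the noise amplitude, and so it does not recover the correction of \cite{wfcp}, which is quadratic.

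\emph{Proof techniques}. Adding the test score to the calibration scores and averaging over the index of the test point is the standard device of CP \cite{vovk,tibshirani}, and the resulting ``genie-aided'' histogram is already used in \cite{wfcp}. The fact that a noise sample is uncorrelated with a decision taken before it is read is the observation behind the usual proof of Wald's first identity \cite{wald,wolfowitz}. Trading a partial sum at a random index for the complete sum is familiar from the maximal inequalities of Kolmogorov and Doob \cite{doob}. Finally, our last step is a form of Scarf's mean--variance bound \cite{scarf,gallego}. We invoke none of these results, since what we need from each is checked in one line.

\subsection{Contributions and Organization}
This paper offers the following contributions.
\begin{itemize}
\item We give a short and self-contained proof of the reliability theorem of \cite{wfcp}. It needs no quantile comparison lemma, no conditioning on the unordered scores, and no variance of a randomly stopped sum.
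\item We observe that the proof yields a stronger bound on the miscoverage probability, which remains valid for noise of infinite variance.
\item For Gaussian noise, we deduce that a smaller correction is sufficient, and we show that the bound is nearly attained.
\end{itemize}

Sec. \ref{sec:setting} fixes the model, and Sec. \ref{sec:background} recalls WFCP along with its guarantee. Sec. \ref{sec:analysis} states our results, which are illustrated in Sec. \ref{sec:numerical}, and Sec. \ref{sec:conclusion} concludes. The entire new proof is in Appendix \ref{app:main}, which relies only on \eqref{eq:r} and \eqref{eq:discard}.

\section{Setting and Problem Definition}\label{sec:setting}
\subsection{Setting}
We adopt the model of \cite{wfcp}. A server and $K$ devices hold the same fixed classifier $p(y|x)$, with labels in a finite set $\mathcal{Y}$. They agree on a \emph{nonconformity (NC) score} $s(x,y)\in[0,1]$, such as $1-p(y|x)$. Scores are quantized to the levels $S_m=m/M$, $m=1,\ldots,M$: We write $q(s)$ for the smallest level that is at least $s$, and we say that $s$ falls in \emph{bin} $m$ if $q(s)=S_m$.

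Given the input $x$ of a test pair $(x,y)$ and a target $\alpha\in(0,1]$, the server must output a set $\Gamma(x)\subseteq\mathcal{Y}$ that is \emph{reliable}, in the sense that
\begin{equation}\label{eq:coverage}
\Pr(y\in\Gamma(x))\geq 1-\alpha.
\end{equation}

\subsection{Data Model}
Every device stores $N_d$ calibration pairs. These pairs and the test pair are i.i.d. with an arbitrary unknown distribution. Device $k$ summarizes its data by the histogram $\boldsymbol{p}_k\in\mathbb{R}^M$, whose $m$-th entry is the fraction of its NC scores that fall in bin $m$.

\subsection{Communication Model}
Device $k$ has a known fading coefficient $h_k\geq0$. If the devices in a set $\mathcal{K}_a$ send vectors $\boldsymbol{u}_k\in\mathbb{R}^M$, the server observes
\begin{equation}
\boldsymbol{v}=\sum_{k\in\mathcal{K}_a}h_k\boldsymbol{u}_k+\boldsymbol{z},\qquad \boldsymbol{z}\sim\mathcal{N}(\boldsymbol{0},N_0\mathbf{I}).
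\end{equation}
Each device may use an average power $P$ per symbol. Data, fading, and noise are mutually independent. We fix the fading coefficients throughout, so that all probabilities refer to the calibration data, the test pair, and the noise.

\section{Background on Wireless Federated Conformal Prediction}\label{sec:background}
This section recalls the protocol and the main theorem of \cite{wfcp}.

\subsection{TBMA-Based Estimate of the Histogram}
For a threshold $h_{\min}>0$, the active devices are $\mathcal{K}_a=\{k:h_k\geq h_{\min}\}$, and together they hold $n=|\mathcal{K}_a|N_d$ calibration pairs. Using a common $M\times M$ orthogonal matrix $\boldsymbol{C}$, each of them sends $\boldsymbol{u}_k=(\sqrt{MP}h_{\min}/h_k)\boldsymbol{C}\boldsymbol{p}_k$. The server computes
\begin{equation}
\boldsymbol{r}=\frac{1}{n+1}\left(\frac{N_d\,\boldsymbol{C}^{\mathrm{T}}\boldsymbol{v}}{\sqrt{MP}h_{\min}}+[0,\ldots,0,1]^{\mathrm{T}}\right).
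\end{equation}

Let $m_1,\ldots,m_n$ be the bins of the calibration scores of the active devices, and let $m_{n+1}$ be the bin of the test score $s(x,y)$. The entries of $\boldsymbol{r}$ are then
\begin{equation}\label{eq:r}
r_m=\frac{\sum_{i=1}^{n}\ind\{m_i=m\}+\ind\{m=M\}}{n+1}+\tilde z_m,
\end{equation}
where $m_1,\ldots,m_{n+1}$ are i.i.d., and, independently of them, $\tilde z_1,\ldots,\tilde z_M$ are i.i.d. $\mathcal{N}(0,\sigma^2)$ with
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{N_d^2N_0}{MPh_{\min}^2(n+1)^2}.
\end{equation}
The repetition coding also considered in \cite{wfcp} changes only the value of $\sigma^2$, which is arbitrary in our analysis.

\subsection{Set Predictor}
Given a real number $\alpha_c$, let $m_{\alpha_c}(\boldsymbol{r})$ be the first index $j\in\{1,\ldots,M\}$ with $r_1+\cdots+r_j\geq1-\alpha_c$, or $M$ if there is none. WFCP outputs the set
\begin{equation}\label{eq:set}
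\Gset=\{y'\in\mathcal{Y}:q(s(x,y'))\leq S_{m_{\alpha_c}(\boldsymbol{r})}\}.
\end{equation}
In other words, the labels in bin $m$ are \emph{discarded} if and only if
\begin{equation}\label{eq:discard}
r_1+\cdots+r_j\geq1-\alpha_c\quad\text{for some }1\leq j<m.
\end{equation}

\subsection{Reliability Guarantee}\label{sec:original}
\begin{theorem}[\textbf{Theorem 2 in \cite{wfcp}}]\label{thm:wfcp}
Let $\alpha\in(0,1]$ and
\begin{equation}\label{eq:alphac}
\alpha_c=\alpha-\frac{\sigma^2M}{4\alpha}.
\end{equation}
Whatever the fading coefficients, the predictor \eqref{eq:set} obeys
\begin{equation}
\Pr\left(y\in\Gset\right)\geq1-\alpha.
\end{equation}
\end{theorem}

The level \eqref{eq:alphac} and the entries of $\boldsymbol{r}$ may be negative, and scores may be tied. Our proof covers these cases without treating them separately.

The proof in \cite{wfcp} first passes to a genie-aided histogram through a monotonicity property of quantiles. It then splits the scores into an unordered bag and an assignment, and it averages in turn over the assignment, the noise, and the bag. The conditional coverage is bounded by a minimum, which is rewritten in terms of an absolute value. The threshold is shown to be a stopping time given the bag, and the absolute value is handled by Jensen's inequality and by Wald's first and second identities. This gives the miscoverage bound
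\begin{equation}\label{eq:old}
\tfrac12\left(\alpha_c+\sqrt{\alpha_c^2+\sigma^2M}\right),
\end{equation}
which is finally equated to $\alpha$ and solved for $\alpha_c$.

\section{Reliability via Discarded Bins}\label{sec:analysis}
In this section, we first state the inequality through which we prove Theorem \ref{thm:wfcp}. We then use it to tune the level $\alpha_c$.

\subsection{Reliability Analysis}
Define the \emph{total noise} $Z=\tilde z_1+\cdots+\tilde z_M$, which has mean zero and variance $\sigma^2M$.

\begin{theorem}\label{thm:bound}
For all fading coefficients and every real $\alpha_c$,
\begin{equation}\label{eq:bound}
\Pr\left(y\notin\Gset\right)\leq\E\left[(\alpha_c+Z)_+\right].
\end{equation}
For the level \eqref{eq:alphac}, the right-hand side is at most $\alpha$, and hence Theorem \ref{thm:wfcp} holds.
\end{theorem}
\textit{Proof:} See Appendix \ref{app:main}.

The proof consists of one identity between expectations and two pointwise inequalities. The saving over the argument of Sec. \ref{sec:original} comes from eliminating the random threshold while the calculation is still \emph{linear} in the noise. At that stage, the data and the noise can be averaged together, bin by bin, with no conditioning. A square is taken only afterwards, and it involves the fixed sum $Z$. The second moment of the noise accumulated up to the threshold, which is the key estimate in \cite{wfcp}, is thus never needed.

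For the same reason, \eqref{eq:bound} holds whenever the bins $m_1,\ldots,m_{n+1}$ are exchangeable and the noise samples have mean zero and are independent of each other and of the data. The samples may have different distributions, and their variance may be infinite, in which case \eqref{eq:old} is vacuous. The bound \eqref{eq:old} is also recovered for every $\alpha_c$ and $\sigma>0$, by choosing $b=\sqrt{\alpha_c^2+\sigma^2M}$ in the final step of the proof.

\subsection{Optimization of the Corrected Level}\label{sec:opt}
This subsection is not needed for Theorem \ref{thm:wfcp}. Let $\nu=\sigma\sqrt{M}>0$, and denote the standard normal density and distribution function by $\phi$ and $\Phi$. For Gaussian noise, the right-hand side of \eqref{eq:bound} is $\psi(\alpha_c)$, where
\begin{equation}\label{eq:psi}
\psi(a)=a\,\Phi(a/\nu)+\nu\,\phi(a/\nu).
\end{equation}
The function $\psi$ has derivative $\Phi(a/\nu)>0$ and range $(0,\infty)$. Therefore, the equation
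\begin{equation}\label{eq:alphaG}
\psi(\alpha_c^{\mathrm{G}})=\alpha
\end{equation}
has a unique solution. By Theorem \ref{thm:bound}, WFCP is reliable at level $\alpha_c^{\mathrm{G}}$, and $\alpha_c^{\mathrm{G}}\geq\alpha-\nu^2/(4\alpha)$. By \eqref{eq:discard}, the resulting set is always contained in the set obtained with \eqref{eq:alphac}.

If $\nu\leq2\alpha$, both levels are non-negative, and the identity $\psi(a)-a=\psi(-a)$ gives
\begin{align}
\alpha-\alpha_c^{\mathrm{G}}&=\psi(-\alpha_c^{\mathrm{G}})\leq\nu\,\phi(\alpha_c^{\mathrm{G}}/\nu)\nonumber\\
&\leq\nu\,\phi\Big(\frac{\alpha}{\nu}-\frac{\nu}{4\alpha}\Big)\leq\nu\,e^{-\alpha^2/(2\nu^2)},
\end{align}
where the last inequality uses $e^{1/4}<\sqrt{2\pi}$. By \eqref{eq:sigma}, $\nu$ is of order $1/|\mathcal{K}_a|$. Hence, the correction needed for reliability decays exponentially in $|\mathcal{K}_a|^2$, whereas the one in \eqref{eq:alphac} decays as $1/|\mathcal{K}_a|^2$. The next result limits any further improvement that depends on the system only through $\nu$.

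\begin{theorem}\label{thm:tight}
Fix a real $\alpha_c$ and $\nu>0$, and let $M,n\to\infty$ with $\sigma^2M=\nu^2$. There are classifiers, depending on $M$, and a data distribution for which
\begin{equation}\label{eq:tight}
\liminf\Pr\left(y\notin\Gset\right)\geq\psi(\alpha_c)-\psi(\alpha_c-1).
\end{equation}
\end{theorem}
\textit{Proof:} See Appendix \ref{app:tight}.

\section{Numerical Results}\label{sec:numerical}
Table \ref{tab:levels} evaluates the levels \eqref{eq:alphac} and \eqref{eq:alphaG} for $\alpha=0.1$. When $h_{\min}^2P/N_0=1$ and $N_d$ is large, its rows correspond to about $20$, $10$, and $5$ active devices. In every row, the upper bound \eqref{eq:bound} and the asymptotic lower bound \eqref{eq:tight} differ by $\psi(\alpha_c-1)\leq0.2\,\phi(4.5)<10^{-5}$.

\begin{table}[t]
\centering
\caption{Corrected levels ensuring coverage $0.9$ (larger is better)}
\label{tab:levels}
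\begin{tabular}{ccc}
\toprule
$\nu=\sigma\sqrt{M}$ & Level \eqref{eq:alphac}, from \cite{wfcp} & Level \eqref{eq:alphaG}\\
\midrule
$0.05$ & $0.0938$ & $0.0996$\\
$0.10$ & $0.0750$ & $0.0899$\\
$0.20$ & $0.0000$ & $0.0376$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Outlooks}\label{sec:conclusion}
This paper has derived the reliability theorem of \cite{wfcp} from one identity, which expresses the miscoverage probability as the expected noisy mass of the discarded bins. The same identity gives a nearly tight bound and a smaller correction.

The identity requires the noise in a bin to be uncorrelated with the decision to discard that bin. This can fail with non-orthogonal codewords or with imperfect channel state information, and finding the right correction in those settings is a natural next step.

\appendix
\subsection{Proof of Theorems \ref{thm:wfcp} and \ref{thm:bound}}\label{app:main}
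Count the test score in its own bin, and apply the rule \eqref{eq:discard} to the resulting histogram. That is, for $m=1,\ldots,M$, define
\begin{align*}
p_m^*&=\frac{1}{n+1}\sum_{i=1}^{n+1}\ind\{m_i=m\},\qquad r_m^*=p_m^*+\tilde z_m,\\
D_m&=\ind\{r_1^*+\cdots+r_j^*\geq1-\alpha_c\text{ for some }1\leq j<m\}.
\end{align*}

\subsection*{\textbf{First step: Miscoverage equals the mean discarded mass}}
If $m_{n+1}=m$, then $r_j=r_j^*$ for all $j<m$ by \eqref{eq:r}, and so, by \eqref{eq:discard}, the true label is discarded exactly when $D_m=1$. Hence
\begin{align}\label{eq:identity}
\Pr\big(y\notin\;&\Gset\big)=\sum_{m=1}^M\E\big[D_m\ind\{m_{n+1}=m\}\big]\nonumber\\
&=\sum_{m=1}^M\E[D_mp_m^*]=\E\bigg[\sum_{m=1}^MD_mr_m^*\bigg].
\end{align}
The second equality holds because $D_m$ is symmetric in $m_1,\ldots,m_{n+1}$, which are exchangeable and independent of the noise, so that $\E[D_m\ind\{m_i=m\}]$ is the same for all $i$. The third holds because $D_m$ does not involve $\tilde z_m$, so that $\E[D_m\tilde z_m]=\E[D_m]\,\E[\tilde z_m]=0$.

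\subsection*{\textbf{Second step: Bounding the discarded mass}}
The entries $r_m^*$ add up to $1+Z$. If some $D_m$ equals one, the bins with $D_m=0$ are $1,\ldots,j$, where $j$ is the first index with $r_1^*+\cdots+r_j^*\geq1-\alpha_c$. The other entries then add up to at most $\alpha_c+Z$. If no $D_m$ equals one, the discarded mass is zero. In both cases,
\begin{equation}
\sum_{m=1}^MD_mr_m^*\leq(\alpha_c+Z)_+,
\end{equation}
which together with \eqref{eq:identity} proves \eqref{eq:bound}.

\subsection*{\textbf{Final step: Completing the square}}
For real $u$ and $b>0$, we have $u_+\leq(u+b)^2/(4b)$, since $(u+b)^2$ is at least $0$ and at least $4bu$. With $\alpha_c$ as in \eqref{eq:alphac}, take $u=\alpha_c+Z$ and $b=\alpha+\sigma^2M/(4\alpha)$. Then $u+b=2\alpha+Z$, and
\begin{equation}
\E[(\alpha_c+Z)_+]\leq\frac{\E[(2\alpha+Z)^2]}{4b}=\frac{4\alpha^2+\sigma^2M}{4b}=\alpha.
\end{equation}
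This proves both theorems. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:tight}}\label{app:tight}
Let $M\geq2$ and $L=\lfloor\sqrt{M}\rfloor$. Take $\mathcal{Y}=\{1,2\}$, an input $x$ uniform on $(0,1)$, the label $y=1$, and the classifier $p(1|x)=(1-x)L/M$. The score $1-p(y|x)$ then falls in bin $M-L+\lceil Lx\rceil$.

Fix the test input $x$, and put $j=m_{n+1}-1$, so that $1\leq M-L\leq j<M$. The number of calibration scores in bins $1,\ldots,j$ is binomial with $n$ trials and success probability $(\lceil Lx\rceil-1)/L\to x$. The total noise in these bins is a centered Gaussian variable with variance $\nu^2j/M\to\nu^2$. By \eqref{eq:r}, the sum $r_1+\cdots+r_j$ therefore converges in distribution to $\mathcal{N}(x,\nu^2)$.

By \eqref{eq:discard}, the true label is discarded whenever this sum is at least $1-\alpha_c$. Averaging over $x$ and using bounded convergence, we find that the left-hand side of \eqref{eq:tight} is at least
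\begin{equation}
\int_0^1\Phi\Big(\frac{\alpha_c-1+x}{\nu}\Big)\,dx=\psi(\alpha_c)-\psi(\alpha_c-1),
\end{equation}
as claimed. \hfill$\blacksquare$

\end{document}
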